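# A Short Proof of Consistency for Approximate Quantile Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2026) shows that quantile factor analysis converges at the rate $\min\{\sqrt N,\sqrt T\}/\sqrt{C_D}$ when its centered criterion has sub-Gaussian increments with dependence constant $C_D$. That proof uses a metric entropy bound, Dudley's chaining inequality and peeling. I prove the same theorem, under the same assumptions, from one finite net and one inequality. The worst-case $L^p$ norm $A$ of a normalized oscillation of the criterion satisfies $A\le 3K+\frac34A$, where $K$ measures a single increment. Hence $A\le12K$, and Markov's inequality gives the rate. The argument is self-contained, uses only one moment of the increments, and yields a finite-sample bound with explicit constants.

## 1 Introduction

Quantile factor models describe a conditional quantile of an $N\times T$ panel by a matrix of low rank. Chen, Dolado, and Gonzalo (2021, henceforth CDG) estimate this matrix by minimizing the check loss, a method they call quantile factor analysis (QFA). For independent errors they obtain the rate $L_{NT}=\min\{\sqrt N,\sqrt T\}$. Liu (2026, Theorem 1) replaces independence by a sub-Gaussian bound on the increments of the criterion, with a dependence constant $C_D$. The rate becomes $L_{NT}/\sqrt{C_D}$, which Liu also shows to be minimax optimal.

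Both consistency proofs rest on empirical process theory. CDG bound the criterion on small balls by chaining and an entropy integral (see their Remark 1.1). Liu's proof, as outlined in Section 3.1 of that paper, bounds the entropy of low-rank matrices, applies Dudley's inequality, and then peels the parameter space into shells around the true value.

Can this machinery be avoided? The usual shortcuts do not reach the theorem. A net combined with the pathwise Lipschitz bound needs a mesh of the order of the squared estimation error, which costs a logarithm. Symmetrization and contraction, as used for robust low-rank estimation by Elsener and van de Geer (2018), need independence. Localization by convexity uses segments that leave the parameter space, and the increment bound is assumed only inside it.

*Contribution.* This paper replaces chaining and peeling by a single step. For the centered criterion $Z$ and the distance $d$ between common components, consider
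$$
R(a,h)=\sup_\theta\frac{|Z(\theta)-Z(a)|}{\max\{h,\ d^2(\theta,a)/h\}}
$$
at every center $a$ and every radius $h$. Points far from $a$ contribute at most one half of $R$ at twice the radius. Points near $a$ contribute at most one increment plus one half of $R$ at half the radius, centered at a point of a net. The worst-case $L^p$ norm of $R$ is therefore bounded by a constant plus a fraction of itself, and solving this inequality gives the rate. There is no sequence of nets, no entropy integral and no sum over shells. The most advanced result used without proof is Weyl's eigenvalue inequality.

Several ingredients are borrowed. The reduction to curvature, increments and a perturbation bound is that of CDG and Liu, and the curvature calculation uses the identity of Knight (1998). The net comes from a volume argument of the type in Candès and Plan (2011, Lemma 3.1). The perturbation step is the one-vector case of Davis and Kahan (1970), combined with Weyl's inequality as in Yu, Wang, and Samworth (2015). Bounding a maximum of $n$ variables in $L^p$ with $p$ of order $\log n$ is standard (see Dirksen, 2015).

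The main step also has precedents. Absorbing the error of a net is the classical way to bound a *linear* map (for low-rank matrices, see Recht, Fazel, and Parrilo, 2010). Absorbing a supremum over all balls is familiar in elliptic regularity (Simon, 1997). Quadratically weighted suprema are treated by peeling in Massart (2007), and Golubev and Spokoiny (2009) obtain related global bounds by summing local maxima. What I have not seen elsewhere is one absorption inequality that handles both the small and the large scales of a nonlinear process.

Section 2 describes the model and the estimator. Section 3 states the theorem and the inequality behind it, and Section 4 concludes. Appendix A contains the proofs.

## 2 The Quantile Factor Model

### 2.1 Model

Fix $\tau\in(0,1)$ and the number of factors $r$. The observations are
$$
x_{it}=\lambda_{0i}'f_{0t}+\varepsilon_{it},\qquad i\le N,\quad t\le T,
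$$
where $\varepsilon_{it}$ has conditional $\tau$-quantile zero. The nonrandom loadings $\lambda_{0i}\in\mathbb R^r$ are the rows of $\Lambda_0$, and the factors $f_{0t}\in\mathbb R^r$ are the rows of $F_0$. All probabilities and expectations are taken given a $\sigma$-field $\mathcal G\supseteq\sigma(F_0)$, so $\theta_0=(\Lambda_0,F_0)$ is treated as fixed.

For a constant $B$, the parameter space $\Theta^r$ consists of the pairs $\theta=(\Lambda,F)$ whose rows satisfy $\|\lambda_i\|\le B$ and $\|f_t\|\le B$, with $F'F/T=I_r$ and with $\Lambda'\Lambda/N$ diagonal and nonincreasing along its diagonal. Here $\|\cdot\|$ is the Euclidean or Frobenius norm. Set
$$
X(\theta)=\frac{\Lambda F'}{\sqrt{NT}},\qquad d(\theta,a)=\|X(\theta)-X(a)\|,\qquad \delta_{it}(\theta)=\lambda_i'f_t-\lambda_{0i}'f_{0t}.
$$

### 2.2 The QFA estimator

Let $\rho_\tau(u)=u(\tau-\mathbb I\{u\le0\})$. The QFA estimator $\widehat\theta=(\widehat\Lambda,\widehat F)$ is any global minimizer of $\sum_{i,t}\rho_\tau(x_{it}-\lambda_i'f_t)$ over $\Theta^r$. Equivalently, it minimizes
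$$
D(\theta)=\frac1{NT}\sum_{i,t}\big[\rho_\tau(\varepsilon_{it}-\delta_{it}(\theta))-\rho_\tau(\varepsilon_{it})\big].
$$
Since $\rho_\tau$ is 1-Lipschitz, $D(\theta)$ is bounded even if the errors have no moments. The centered criterion is $Z(\theta)=D(\theta)-\mathbb ED(\theta)$, which equals $G(\theta)/(NT)$ in Liu's notation. It satisfies $Z(\theta_0)=D(\theta_0)=0$ and, by the Cauchy–Schwarz inequality,
$$
|Z(\theta)-Z(a)|\le2\,d(\theta,a). \tag{1}
$$

## 3 Asymptotic Theory under Weak Dependence

Section 3.1 states the assumptions and the consistency theorem. Section 3.2 states the inequality from which the theorem follows.

### 3.1 Assumptions and consistency

The following three conditions are the hypotheses of Liu (2026, Theorem 1).

**A1 (Parameter space).** $\theta_0\in\Theta^r$, and $\Lambda_0'\Lambda_0/N=\mathrm{diag}(\sigma_{N1},\dots,\sigma_{Nr})$ converges to $\mathrm{diag}(\sigma_1,\dots,\sigma_r)$, where $\sigma_1>\dots>\sigma_r>0$.

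**A2 (Density).** Given $\mathcal G$, each $\varepsilon_{it}$ satisfies $P(\varepsilon_{it}\le0)=\tau$ and has a density that is at least $\underline f$ on $[-\kappa,\kappa]$. The constants $\underline f,\kappa>0$ are the same for all $i,t,N,T$.

**I (Increments).** For a constant $C_D=C_{D,NT}$, all $\theta,a\in\Theta^r$ with $d(\theta,a)>0$, and all $x>0$,
$$
P\big(|Z(\theta)-Z(a)|\ge x\big)\le2\exp\Big(-\frac{NT\,x^2}{4C_D\,d^2(\theta,a)}\Big). \tag{2}
$$

Write $\widetilde L_{NT}=L_{NT}/\sqrt{C_D}$ and $c_0=\underline f\min\{1/2,\kappa/(4B^2)\}$. Let $\widehat S$ be the diagonal matrix with entries $\mathrm{sgn}\big((\widehat F'F_0)_{kk}\big)$, where $\mathrm{sgn}(0)=1$.

**Theorem 1 (Liu's consistency theorem, with explicit constants).** *Suppose that A1, A2 and I hold.*

*(a) For all $N$, $T$ and $x\ge1$,*
$$
P\left(\frac{\|\widehat\Lambda\widehat F'-\Lambda_0F_0'\|}{\sqrt{NT}}\ge\frac{127\sqrt r}{c_0}\cdot\frac{x}{\widetilde L_{NT}}\right)\le x^{-14r(N+T)}. \tag{3}
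$$
*This part uses A1 only through $\theta_0\in\Theta^r$.*

*(b) As $N,T\to\infty$, each of*
$$
\frac{\|\widehat\Lambda\widehat F'-\Lambda_0F_0'\|}{\sqrt{NT}},\qquad\frac{\|\widehat\Lambda-\Lambda_0\widehat S\|}{\sqrt N},\qquad\frac{\|\widehat F-F_0\widehat S\|}{\sqrt T}
$$
*is $O_P(\widetilde L_{NT}^{-1})$. In particular, the rate is $L_{NT}$ if $C_D=O(1)$, and the factor space is consistently estimated if $C_D=o(L_{NT}^2)$.*

The constants in (3) involve neither $\theta_0$ nor the conditioning variables. The bound therefore also holds unconditionally, and it is uniform over $\theta_0\in\Theta^r$ whenever the constants in A2 and I are common to all $\theta_0$. Theorem 1 thus contains every assertion of Liu's theorem.

*Remark 1.* Liu's Assumption A3 requires the tail bound $2\exp(-x^2/(C_D\sum c_{it}^2))$ for every centered sum of terms $g_{it}(\varepsilon_{it})$, where $g_{it}$ has oscillation at most $c_{it}$. As Liu's Proposition 1 shows, it implies I with the same $C_D$ for every $\theta_0$. To see this, take $g_{it}(u)=\rho_\tau(u-\delta_{it}(\theta))-\rho_\tau(u-\delta_{it}(a))$ and $c_{it}=2|\delta_{it}(\theta)-\delta_{it}(a)|$, so that $\sum c_{it}^2=4NT\,d^2(\theta,a)$. The proofs below use only I.

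### 3.2 A self-bounding inequality

Let $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$, and fix
$$
p=14r(N+T),\qquad K=2\sqrt{\frac{p\,C_D}{NT}}.
$$
For $a\in\Theta^r$ and $h>0$, define
$$
R(a,h)=\sup_{\theta\in\Theta^r}\frac{|Z(\theta)-Z(a)|}{\max\{h,\ d^2(\theta,a)/h\}}. \tag{4}
$$

**Proposition 1 (Normalized oscillation).** *Under condition I, $\|R(a,h)\|_p\le12K$ for all $a\in\Theta^r$ and $h>0$.*

The link with Theorem 1 is direct. The mean of the criterion is at least $c_0d^2(\theta,\theta_0)$. A minimizer at distance $h$ or more from $\theta_0$ therefore forces $R(\theta_0,h)\ge c_0h$, which is unlikely once $h$ is a large multiple of $K/c_0$.

The theorem needs only one center and one radius, but allowing all of them is what makes the proof short. Chaining passes to smaller radii and peeling passes to larger ones. With the denominator in (4), a step in either direction returns a quantity of the same form multiplied by $1/2$. The step therefore never has to be iterated.

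## 4 Conclusion

The rate $L_{NT}/\sqrt{C_D}$ of QFA follows from the curvature of the check loss, one covering of a ball by balls of a quarter of its radius, and one linear inequality. Dependence enters only through the moment of order $14r(N+T)$ of a single increment. The moment bound (5) below can therefore replace condition I in Theorem 1.

## A Notation and Proofs

### A.1 Notation

| Symbol | Description |
|---|---|
| $X(\theta)$, $d$ | Scaled common component and the Frobenius distance it induces |
| $D$, $Z$ | Criterion relative to $\theta_0$ and its centered version |
| $p$, $K$ | $14r(N+T)$ and $2\sqrt{pC_D/(NT)}$ |
| $R(a,h)$ | Normalized oscillation (4) |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_{\mathrm{op}}$, $\Vert\cdot\Vert_p$ | Frobenius, spectral and $L^p$ norms |

I work under a fixed regular conditional law of the errors given $\mathcal G$. By (1), the supremum in (4) may be restricted to a countable dense subset of $\Theta^r$, so it is measurable. Likewise, (5) extends from such a subset to all of $\Theta^r$, so a single null set covers all the conditional statements.

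### A.2 Proof of Proposition 1

*One increment.* For $d(\theta,a)>0$, let $\xi=|Z(\theta)-Z(a)|\big/\big(2d(\theta,a)\sqrt{C_D/(NT)}\big)$. By (2), $P(\xi^2\ge y)\le2e^{-y}$. With $q=p/2$,
$$
\mathbb E\xi^p\le\int_0^\infty2q\,y^{q-1}e^{-y}\,dy=2\,q!\le p^{p/2}.
$$
Together with (1) for the case $d(\theta,a)=0$, this gives
$$
\|Z(\theta)-Z(a)\|_p\le K\,d(\theta,a)\qquad\text{for all }\theta,a\in\Theta^r. \tag{5}
$$

*One net.* Fix $a$ and $h$. Let $b_1,\dots,b_n$ be points of the ball $\{\theta\in\Theta^r:d(\theta,a)\le2h\}$ whose mutual distances exceed $h/2$. The matrices $\Delta_j=(X(b_j)-X(a))/(2h)$ have rank at most $2r$ and norm at most 1. Let $U_j\in\mathbb R^{N\times2r}$ consist of an orthonormal basis of the column space of $\Delta_j$, padded with zero columns, and let $W_j=\Delta_j'U_j$. Then $\Delta_j=U_jW_j'$ with $\|U_j\|_{\mathrm{op}}\le1$ and $\|W_j\|\le1$. For $j\ne k$,
$$
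\tfrac14<\|\Delta_j-\Delta_k\|=\|(U_j-U_k)W_j'+U_k(W_j-W_k)'\|\le\|U_j-U_k\|_{\mathrm{op}}+\|W_j-W_k\|.
$$
In the norm $\|U\|_{\mathrm{op}}+\|W\|$ on $\mathbb R^{2r(N+T)}$, the balls of radius $1/8$ around the points $(U_j,W_j)$ are therefore disjoint, and they lie in the ball of radius $17/8$ around zero. Comparing volumes gives $n\le17^{2r(N+T)}$. Since $17^2+1<(3/2)^{14}$,
$$
(n+1)^{1/p}\le3/2. \tag{6}
$$
Choose the points with $n$ as large as possible. Then every $\theta\in\Theta^r$ with $d(\theta,a)\le2h$ is within $h/2$ of some $b_j$.

*Far and near points.* If $d(\theta,a)>2h$, the denominator in (4) is $d^2(\theta,a)/h$, which is twice the denominator for the radius $2h$. The ratio in (4) is then at most
$$
Y_0=\tfrac12R(a,2h).
$$
If $d(\theta,a)\le2h$, choose $b_j$ with $d(\theta,b_j)\le h/2$. By definition, $|Z(\theta)-Z(b_j)|\le(h/2)R(b_j,h/2)$. The ratio in (4) is then at most
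$$
Y_j=\frac{|Z(b_j)-Z(a)|}{h}+\tfrac12R(b_j,h/2).
$$
Hence $R(a,h)\le\max_{0\le j\le n}Y_j$.

*Absorption.* Let $A=\sup_{a,h}\|R(a,h)\|_p$. Since $\max\{h,d^2/h\}\ge d$, inequality (1) gives $A\le2$, so $A$ is finite. By (5), $\|Y_j\|_p\le2K+A/2$ for $0\le j\le n$. By (6),
$$
\|R(a,h)\|_p\le\Big(\sum_{j=0}^n\mathbb EY_j^p\Big)^{1/p}\le\frac32\Big(2K+\frac A2\Big).
$$
Taking the supremum over $a$ and $h$ gives $A\le3K+\frac34A$, that is, $A\le12K$. $\blacksquare$

### A.3 Proof of Theorem 1

*Curvature.* The map $s\mapsto\rho_\tau(u-s)$ is Lipschitz, with derivative $\mathbb I\{u\le s\}-\tau$ for $s\ne u$. By Fubini's theorem,
$$
\mathbb E\big[\rho_\tau(\varepsilon_{it}-\delta)-\rho_\tau(\varepsilon_{it})\big]=\int_0^\delta\big[P(\varepsilon_{it}\le s)-\tau\big]\,ds.
$$
By A2, the integrand has the sign of $s$. For $|s|\le2B^2$, its absolute value is at least $\underline f\min\{|s|,\kappa\}\ge2c_0|s|$. The integral is thus at least $c_0\delta^2$ for $|\delta|\le2B^2$. Since $|\delta_{it}(\theta)|\le2B^2$, averaging over $i$ and $t$ gives
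$$
\mathbb ED(\theta)\ge c_0\,d^2(\theta,\theta_0)\qquad\text{for all }\theta\in\Theta^r. \tag{7}
$$

*Common component.* Let $\widehat d=d(\widehat\theta,\theta_0)$. By minimality and (7),
$$
0=D(\theta_0)\ge D(\widehat\theta)\ge c_0\widehat d^{\,2}+Z(\widehat\theta).
$$
If $\widehat d\ge h$, it follows that $R(\theta_0,h)\ge h|Z(\widehat\theta)|/\widehat d^{\,2}\ge c_0h$. Proposition 1 and Markov's inequality give
$$
P(\widehat d\ge h)\le\Big(\frac{12K}{c_0h}\Big)^p.
$$
Because $(N+T)/(NT)\le2/L_{NT}^2$, the numerator satisfies $12K\le24\sqrt{28r}/\widetilde L_{NT}\le127\sqrt r/\widetilde L_{NT}$. Taking $h=127\sqrt r\,x/(c_0\widetilde L_{NT})$ proves (a), and hence $\widehat d=O_P(\widetilde L_{NT}^{-1})$.

*Factors.* Put $\sigma_{N,r+1}=0$ and $\gamma_N=\min_{k\le r}(\sigma_{Nk}-\sigma_{N,k+1})$. By A1, $\gamma_N$ has a positive limit, so I may take $N$ large enough that $\gamma_N>0$.

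Write $X=X(\widehat\theta)$, $X_0=X(\theta_0)$, $V=\widehat F/\sqrt T$ and $V_0=F_0/\sqrt T$. The matrices $V$ and $V_0$ have orthonormal columns $v_k$ and $v_{0k}$, and $\|X\|,\|X_0\|\le B$. The normalization in $\Theta^r$ makes
$$
H=X'X=V(\widehat\Lambda'\widehat\Lambda/N)V',\qquad H_0=X_0'X_0=V_0(\Lambda_0'\Lambda_0/N)V_0'
$$
spectral decompositions with the eigenvalues in nonincreasing order. Moreover,
$$
\|H-H_0\|_{\mathrm{op}}=\|X'(X-X_0)+(X-X_0)'X_0\|_{\mathrm{op}}\le2B\widehat d.
$$
Weyl's inequality states that the $k$th largest eigenvalues of two symmetric matrices differ by at most the spectral norm of their difference (Bhatia, 1997, Corollary III.2.6). The eigenvalue $\mu_k$ in $Hv_k=\mu_kv_k$ is therefore within $2B\widehat d$ of $\sigma_{Nk}$, and
$$
\|(H_0-\sigma_{Nk}I)v_k\|=\|(H_0-H)v_k+(\mu_k-\sigma_{Nk})v_k\|\le4B\widehat d.
$$
The matrix $H_0-\sigma_{Nk}I$ annihilates $v_{0k}$, and its other eigenvalues are at least $\gamma_N$ in absolute value. With $\alpha_k=v_k'v_{0k}$, the left side is thus at least $\gamma_N(1-\alpha_k^2)^{1/2}$. Consequently,
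$$
\|v_k-\mathrm{sgn}(\alpha_k)v_{0k}\|^2=2(1-|\alpha_k|)\le2(1-\alpha_k^2)\le32B^2\widehat d^{\,2}/\gamma_N^2.
$$
Since $\mathrm{sgn}(\alpha_k)=\widehat S_{kk}$, summing over $k$ gives
$$
\frac{\|\widehat F-F_0\widehat S\|}{\sqrt T}=\|V-V_0\widehat S\|\le\frac{6B\sqrt r}{\gamma_N}\,\widehat d. \tag{8}
$$

*Loadings.* Because $\widehat\Lambda/\sqrt N=XV$ and $\Lambda_0/\sqrt N=X_0V_0$,
$$
\frac{\|\widehat\Lambda-\Lambda_0\widehat S\|}{\sqrt N}=\|(X-X_0)V+X_0(V-V_0\widehat S)\|\le\Big(1+\frac{6B^2\sqrt r}{\gamma_N}\Big)\widehat d. \tag{9}
$$
Both (8) and (9) are $O_P(\widetilde L_{NT}^{-1})$. So is the distance $\|VV'-V_0V_0'\|\le2\|V-V_0\widehat S\|$ between the projections onto the estimated and true factor spaces. This proves (b). $\blacksquare$

*Remark 2.* Liu notes that the theorem extends to any continuous losses for which (2) and (7) hold. The argument above covers this case too, although (1) may fail. Apply the proof of Proposition 1 to a finite subset of $\Theta^r$ that contains $\theta_0$ and has $m$ elements. The net is constructed within the subset in the same way, and $A\le mK<\infty$ by (5). Let the subsets increase to a countable dense set. By monotone convergence, the supremum $R^*$ in (4) over that set, with $a=\theta_0$, satisfies $\|R^*\|_p\le12K$. By (7) and the continuity of $D$, every $\theta\in\Theta^r$ with $d(\theta,\theta_0)>h$ satisfies $D(\theta)\ge(c_0-R^*/h)\,d^2(\theta,\theta_0)$. Thus $\widehat d>h$ implies $R^*\ge c_0h$, and the rates follow as before.

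## References

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Candès, E. J., and Y. Plan (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory* 57, 2342–2359. arXiv:1001.0339.

Chen, L., J. J. Dolado, and J. Gonzalo (2021). Quantile factor models. *Econometrica* 89, 875–910. Numbering follows arXiv:1911.02173.

Davis, C., and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7, 1–46.

Dirksen, S. (2015). Tail bounds via generic chaining. *Electronic Journal of Probability* 20, no. 53. arXiv:1309.3522.

Elsener, A., and S. van de Geer (2018). Robust low-rank matrix estimation. *Annals of Statistics* 46, 3481–3509. arXiv:1603.09071.

Golubev, Y., and V. Spokoiny (2009). Exponential bounds for minimum contrast estimators. *Electronic Journal of Statistics* 3, 712–746. arXiv:0901.0655.

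Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26, 755–770.

Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896. Springer.

Recht, B., M. Fazel, and P. A. Parrilo (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review* 52, 471–501. arXiv:0706.4138.

Simon, L. (1997). Schauder estimates by scaling. *Calculus of Variations and Partial Differential Equations* 5, 391–407.

Yu, Y., T. Wang, and R. J. Samworth (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102, 315–323.
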